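# Refitting PCA or a Topic Model with the Test Point Can Break Calibration-Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

SpeedCP (Liu et al., 2025) calibrates prediction sets on a low-rank embedding that may be fitted to the calibration and test covariates together. Its guarantees average over the calibration set. We determine what can be guaranteed for the calibration set actually drawn, for the Gaussian kernel with hyperparameters in a fixed compact set.

Suppose that one test point is embedded at a time and that the embedding is ordinary PCA. Then the possible limit laws of the conditional miscoverage are exactly the laws on $[0,1]$ with mean $\alpha$. In particular, coverage can be nearly zero with probability nearly $\alpha$, even with one principal component. The data distributions depend on the calibration size $n$ and have dimension at most $n^3$. The same failure occurs for the topic-model embedding of SpeedCP with sufficiently many topics and long documents, although there the dimension is fixed and the embedding is consistent. When $m$ test points are embedded together, with an intercept as the linear term and a bounded score density, the worst-case expected error is of order $m^{-1/2}$ as $n\to\infty$.

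## 1 Introduction

Conformal prediction turns a calibration set $\mathcal D=\{(X_i,Y_i)\}_{i\in[n]}$ into a prediction set $\hat C(X_{n+1})$ that misses the test response with probability $\alpha$. This probability averages over $\mathcal D$. A user who calibrates once and predicts many times instead experiences the *calibration-conditional miscoverage*
$$
\alpha_{\mathcal D}=\mathbb P\big(Y_{n+1}\notin\hat C(X_{n+1})\mid\mathcal D\big).
$$
For split conformal prediction with continuous scores the distinction is minor, since $\alpha_{\mathcal D}=\alpha+O_{\mathbb P}(n^{-1/2})$ (Vovk, 2012).

Gibbs et al. (2025) let the score cutoff vary with the covariates through a quantile regression. To make this useful in high dimensions, Liu et al. (2025) run a kernel quantile regression on an estimated embedding, such as principal components or topic proportions. Their method, SpeedCP, asks only that the embedding treat the calibration and test covariates symmetrically. Under this condition, they find that an inaccurate embedding may cost efficiency but preserves their guarantees on the estimated latent space.

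It is natural to expect that coverage then also holds for most calibration sets. The embedding never sees a label, it has few coordinates, and the regression fitted on it is regularized. We show that this improvement is impossible without further assumptions, for both PCA and the topic model used in SpeedCP.

**Contributions.** We prove three results, for the Gaussian kernel with hyperparameters in a fixed compact set. The distributions in the lower bounds depend on $n$.

- *Principal components:* With one test point and any fixed number of components, every law on $[0,1]$ with mean $\alpha$ is a limit law of $\alpha_{\mathcal D}$, in dimension at most $n^3$. Markov's inequality is therefore the best distribution-free tail bound.
- *Topic models:* With one test point, $K\ge5$ topics and documents of at least $n^7$ words, every uniform law on $K-3$ values with mean $\alpha$ is a limit law. The vocabulary is fixed, the condition number is bounded, and all topic proportions are estimated consistently.
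- *Test batches:* With an intercept as the linear term and a bounded score density, embedding $m$ test points together gives $\mathbb E|\alpha_{\mathcal D}-\alpha|\le\sqrt{\alpha/m}+o(1)$. The order $m^{-1/2}$ is attained by PCA, and by the topic model with $O(\sqrt m)$ topics.

**Related Literature.** The closest result is Theorem 2 of Bian and Barber (2023). For any distribution with nonatomic covariates, they design a symmetric regression algorithm for which full conformal prediction has conditional miscoverage near one with probability near $\alpha$. Their algorithm adds hash values of the covariates modulo an integer, like a clock. For linear regression, they report variable coverage in simulations when the dimension is close to the sample size.

We borrow their clock. The difference is that we cannot design the algorithm. It is a prescribed unsupervised procedure, and only the distribution is ours to choose. Our main work is to make an eigenvector computation and a vertex search each run the clock and report its state to the kernel regression. We know of no earlier proof that a standard procedure attains the Markov bound.

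On the positive side, Liang and Barber (2025) derive calibration-conditional coverage from algorithmic stability. Our upper bound for batches uses their device of comparing with a fit on an enlarged sample. For fixed feature classes of dimension $d$, Areces et al. (2024) and Duchi (2025) study calibration-conditional errors on the scale $\sqrt{d/n}$. Our results show that the embedding dimension gives no such control once the features are refitted with the test point.

## 2 Methods

Let $(X_i,Y_i)$, $i\in[N]$, be i.i.d. from $P$, where $N=n+m$ and $X_i\in\mathbb R^p$. The first $n$ pairs form $\mathcal D$, and the last $m$ form the test batch. The predictor $\hat\mu$ is fixed, and the scores are $S_i=|Y_i-\hat\mu(X_i)|$. We fix $\alpha\in(0,1)$ and make the following assumption throughout.

**Assumption 2.1.** The embedded points $z_1,\dots,z_N\in\mathbb R^K$ are computed from $X_1,\dots,X_N$ alone, and permuting the inputs permutes the outputs in the same way. The law of $S$ given $X$ is continuous.

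For $m=1$, the first sentence is the symmetry assumption of Liu et al. (2025). We study two of their embeddings.

- **PCA.** Here $z_i=V^\top X_i$, where $V$ holds the top $K$ eigenvectors of the sample covariance matrix. Our results also hold for the uncentered second-moment matrix.
- **pLSI.** Here $X_i$ holds the word frequencies of a document whose words are drawn independently from $\zeta^\top W_i$. The topic matrix $\zeta$ is $K\times p$, and the proportions $W_i$ lie in the simplex. Following Klopp et al. (2023), form the $N\times K$ matrix of leading left singular vectors of the data. Select $K$ of its rows by successive projections (Araújo et al., 2001), each time taking the row farthest from the span of those already taken. Let $\hat\pi(X_i)$ be the coordinates of row $i$ in the selected basis. Then $z_i$ is the centered log-ratio vector, that is, $\log\hat\pi(X_i)$ minus the average of its entries.

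Signs, ties, singular cases, and vectors $\hat\pi(X_i)$ with a nonpositive entry may be handled by any symmetric convention.

### 2.1 Algorithm: SpeedCP

Let $\psi(z,z')=\exp(-\gamma\|z-z'\|^2)$, and let $\|\cdot\|_\psi$ be its RKHS norm. The linear feature is the intercept $\Phi_i=1$. In the lower bounds for pLSI, it may also be the one-hot vector marking the largest entry of $\hat\pi(X_i)$.

With the test score imputed as $S_{n+1}=S$, SpeedCP solves
$$
\min_{f,b}\ \frac1{n+1}\sum_{i=1}^{n+1}\ell_\alpha\big(S_i-f(z_i)-\Phi_i^\top b\big)+\frac\lambda2\|f\|_\psi^2, \tag{1}
$$
where $\ell_\alpha(x)=(1-\alpha)x_++\alpha x_-$. Let $\upsilon_{S,i}\in[-\alpha,1-\alpha]$ be the dual variables, chosen symmetrically if they are not unique. For an independent $U\sim\mathrm{Unif}(-\alpha,1-\alpha)$, the prediction set is
$$
\hat C(X_{n+1})=\{y:|y-\hat\mu(X_{n+1})|\le S^{\rm rand}\},\qquad S^{\rm rand}=\sup\{S:\upsilon_{S,n+1}<U\}.
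$$
The probability defining $\alpha_{\mathcal D}$ is over $U$ and the whole test batch. For fixed $(\gamma,\lambda)$, the known guarantee gives
$$
\mathbb E\,\alpha_{\mathcal D}=\alpha. \tag{2}
$$

### 2.2 Coverage Given the Calibration Set

Fix a nonempty compact set $\Theta\subset(0,\infty)^2$ of values of $(\gamma,\lambda)$. Call a law $\nu$ on $[0,1]$ *attainable* if, for every $\varepsilon>0$ and all sufficiently large $n$, some $P$ has the following two properties.

1. For every $(\gamma,\lambda)\in\Theta$, the law of $\alpha_{\mathcal D}$ is within $\varepsilon$ of $\nu$ in Wasserstein-1 distance.
2. The scores lie in $[0,1]$, and their conditional density has a bound that does not depend on $n$.

Our first result says that (2) is the only constraint for PCA.

**Theorem 2.2.** *Let $m=1$ and use PCA with any fixed $K\ge1$. A law on $[0,1]$ is attainable if and only if its mean is $\alpha$. Dimension $p\le n^3$ suffices.*

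The distributions behind Theorem 2.2 have a very small relative eigengap. The next result needs no such degeneracy.

**Theorem 2.3.** *Let $m=1$. Use pLSI with any fixed topic matrix $\zeta$ of rank $K\ge5$ and documents of at least $n^7$ words. If $\beta_0,\dots,\beta_{K-4}\in[0,1]$ have average $\alpha$, then the law giving mass $1/(K-3)$ to each is attainable. The distributions can be chosen so that $N^{-1}\sum_iW_iW_i^\top$ converges in probability to a nonsingular matrix and, up to relabeling the topics,*
$$
\max_i\|\hat\pi(X_i)-W_i\|=O_{\mathbb P}(n^{-2/5}).
$$

For example, take $\alpha=0.1$ and $K=13$. Then about one calibration set in ten can have coverage near zero, however large $n$ is.

Tuning within $\Theta$ does not remove this failure. By a *tuning rule* we mean any choice of $(\gamma,\lambda)\in\Theta$ based on $\mathcal D$ and the test covariates.

**Corollary 2.4.** *Let $m=1$ and use PCA with any fixed $K\ge1$.*

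*(a) For fixed $(\gamma,\lambda)$ and $x\in[\alpha,1)$, with the supremum over all dimensions,*
$$
\lim_{n\to\infty}\sup_P\ \mathbb P(\alpha_{\mathcal D}\ge x)=\alpha/x .
$$

*(b) For every $\varepsilon>0$ and all large $n$, there is a $P$ under which every tuning rule has $\mathbb P(\alpha_{\mathcal D}\ge1-\varepsilon)\ge\alpha-\varepsilon$. This also holds in the setting of Theorem 2.3 when $(K-3)\alpha$ is an integer.*

### 2.3 Coverage with a Test Batch

In their experiments, Liu et al. (2025) embed many test points at once. This helps, and the next theorem determines by how much.

**Theorem 2.5.** *(a) Fix $(\gamma,\lambda)$, use the intercept as the linear term, and suppose that $S$ given $X$ has density at most $\rho$. For every embedding satisfying Assumption 2.1 and every integer $k\in[m]$,*
$$
\mathbb E|\alpha_{\mathcal D}-\alpha|\le\sqrt{\frac\alpha k}+\Big(4+\frac{32\rho}\lambda\Big)\frac kn .
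$$
*If the embedding is a fixed function of one covariate, this holds for every $k\ge1$.*

*(b) Fix $m$. Use PCA with any fixed $K$, or pLSI as in Theorem 2.3 with $K=3+\lceil4\sqrt m\rceil$. For all large $n$ there is a $P$, with a score density bound independent of $n$, such that for every $(\gamma,\lambda)\in\Theta$,*
$$
\mathbb E|\alpha_{\mathcal D}-\alpha|\ge\frac{\min(\alpha,1-\alpha)}{8\sqrt m}.
$$

By part (a), SpeedCP with an intercept and a frozen embedding has $\alpha_{\mathcal D}\to\alpha$ on the same distributions that appear in our lower bounds. The failure is thus caused by refitting the embedding.

## 3 Examples

All the lower bounds come from one construction. We outline it here and give the proofs in Appendix B.

**A Modular Clock.** Most points carry a *tick* $t$, uniform on $[T_0]$. The embedding has a state $c\in\mathbb Z_T$, which advances by $t$ when a point with tick $t$ joins the sample. Here $T,T_0\ge2$. Choose a table $\beta:\mathbb Z_T\times[T_0]\to[0,1]$ such that
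$$
\frac1{T_0}\sum_{t=1}^{T_0}\beta(c,t)=\alpha\qquad\text{for every }c. \tag{3}
$$
In state $c$, the embedding moves a fraction of about $\beta(c,t)$ of the points with tick $t$ next to points with lower scores. The moved points make up just under a fraction $\alpha$ of their new neighborhoods, so the quantile regression leaves them uncovered.

If the calibration set alone puts the clock in state $c$, the miscoverage is therefore close to
$$
\bar\beta(c)=\mathbb E\,\beta(c+t_1+\dots+t_m,\ t_1),
$$
where $t_1,\dots,t_m$ are independent uniform ticks.

**Proposition 3.1.** *Fix $m$ and a table satisfying (3). Use PCA with any fixed $K$, or pLSI as in Theorem 2.3 with $K=T+3$. For every $\varepsilon>0$ and all large $n$, there are a distribution $P$ and a random state $c_0$ such that:*

1. *the law of $c_0$ is within $\varepsilon$ of uniform in total variation;*
2. *$\mathbb E(\bar\beta(c_0)-\alpha_{\mathcal D})_+\le\varepsilon$ for every tuning rule;*
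3. *$\mathbb E|\bar\beta(c_0)-\alpha_{\mathcal D}|\le\varepsilon$ for every fixed $(\gamma,\lambda)\in\Theta$.*

*The scores lie in $[0,1]$ and have a conditional density bound independent of $n$. The distributions have the additional properties stated in Theorems 2.2 and 2.3.*

**Principal Components.** A small share of the sample forms a ladder of points, called *rungs*, at widely separated scales. We make the Gram matrix a perturbation of a diagonal-plus-rank-one matrix. Its leading eigenvector concentrates on one rung, whose rank on the ladder is an affine function of the sum of all ticks. The principal component scores of the other points then reveal their inner products with that rung, which we are free to choose.

**Topic Models.** Here the rungs are documents on a short arc near a vertex of the simplex. The first step of the vertex search selects a rung according to the sample second moments. One more document moves the selection by an amount of order $1/N$, which is affine in its tick. The estimated proportions barely change. However, the selected rung nearly cancels one small coordinate of most documents, and the logarithm magnifies what remains.

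## 4 Limitations and Future Directions

(1) The examples are worst cases that depend on $n$. They do not contradict the averaged guarantees of SpeedCP, and they do not suggest that the failure is common. The PCA example needs very high numerical precision. It would be useful to know what remains possible when the relative eigengap is at least an inverse polynomial in $n$.

(2) The pLSI example uses long documents and topic proportions of order $n^{-3}$. Flooring all estimated proportions at a fixed positive level would remove this particular example. We do not know whether flooring gives a general guarantee.

(3) The hyperparameters range over a compact set that does not change with $n$. The bounds in Theorem 2.5 match in $m$, but not in their constants or their dependence on $\alpha$.

# Appendix

## A Notation and Standard Facts

Unless stated otherwise, limits are as $n\to\infty$. "With high probability" means with probability tending to one.

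At a solution $(\hat f,\hat b)$ of (1), the KKT conditions are
$$
\lambda\hat f=\frac1{n+1}\sum_i\upsilon_i\psi(\cdot,z_i),\qquad\sum_i\upsilon_i\Phi_i=0, \tag{4}
$$
with $\upsilon_i=1-\alpha$ at positive residuals and $\upsilon_i=-\alpha$ at negative residuals. For both choices of $\Phi$, they imply $\sum_i\upsilon_i=0$.

The map $S\mapsto\upsilon_{S,n+1}$ is nondecreasing (Gibbs et al., 2025, Theorem 4). The cutoff $S^{\rm rand}$ does not use the test score, so it equals $S_{n+1}$ with probability zero. Writing $\upsilon$ for the dual solution at the true test score, we obtain, almost surely,
$$
Y_{n+1}\notin\hat C(X_{n+1})\iff U\le\upsilon_{n+1}. \tag{5}
$$
In particular, a positive test residual gives a miss and a negative one gives coverage. For fixed hyperparameters, exchangeability gives $\mathbb E\upsilon_{n+1}=0$, which proves (2).

## B Theoretical Proofs

### B.1 Reduction of Proposition 3.1 to Two Properties

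Fix a large integer $J$ and put $\xi=\alpha/(10J^2)$. Choose $\sigma\in(0,1]$ and then $\tau\in(0,\xi]$ so that, throughout $\Theta$,
$$
\sqrt{2\lambda\sigma}\le\xi,\qquad 2\sqrt{\sigma\tau/\lambda}<\frac{\sigma}{2J}. \tag{6}
$$

Each point is *ordinary* with probability at least $1-\xi$, and *auxiliary* otherwise. An ordinary point has a *mark* $(t,r,j)$, uniform on $[T_0]\times[J]\times[J]$. Its score is uniform on $[\sigma(2j-1)/(2J),\ \sigma j/J]$. An auxiliary point has score uniform on $[0,\sigma]$. Given the kind of point and its mark, the score is independent of the covariate. We set $Y=\hat\mu(X)+S$. The conditional score density is at most $2J/\sigma$.

A mark is *flagged in state $c$* if $r\le(J-1)\beta(c,t)$. Given $t$, this has probability between $\beta(c,t)-2/J$ and $(1-1/J)\beta(c,t)$. The *cell* of the mark is
$$
\kappa_c(t,r,j)=j-\mathbf 1\{\text{flagged in state }c\}\in\{0,\dots,J\}.
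$$

The covariates will depend on an offset $\omega\in[0,1)$. They are built from latent variables, including kinds and marks, whose law does not depend on $\omega$. We will exhibit a real statistic $L$ that is symmetric in the $N$ points, and a function $\theta$ of the latent calibration variables that does not depend on $\omega$. Let $\mathcal O$ be the event that all test points are ordinary. We need two properties, uniformly in $\omega$.

**(A)** Given $\mathcal O$, we have $L-\theta-\sum_{i>n}t_i\to0$ in probability.

**(B)** Let $c=\lfloor L+\omega\rfloor\bmod T$. With high probability, the following holds for all ordinary $i,i'$ and throughout $\Theta$. We have $\Phi_i=\Phi_{i'}$. Moreover, $\psi(z_i,z_{i'})\ge1-\tau$ if the two points share a cell in state $c$, and $\psi(z_i,z_{i'})\le\tau$ otherwise.

**Lemma B.1.** *Assume (B). With high probability, every ordinary point $i\le n+1$ that is flagged in state $c$ and has $j_i\ge2$ has a positive residual in (1) at the true scores. This holds simultaneously throughout $\Theta$.*

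*Proof.* Fix a state and a cell $k\in[J-1]$. The cell consists of the unflagged points with $j=k$ and the flagged points with $j=k+1$. Let $n_0$ and $n_1$ be their numbers among the first $n+1$ points. If $q$ is the probability of being ordinary, then (3) gives
$$
\mathbb E\,\frac{(1-\alpha)n_1-\alpha n_0}{n+1}\le-\frac{q\alpha}{J^2}\le-9\xi .
$$
With high probability, the ratio is at most $-5\xi$ for all states and all such cells, and the fraction of auxiliary points is at most $2\xi$. Work on this event and the event in (B).

Comparing the objective (1) with its value at zero gives $\|\hat f\|_\psi\le\sqrt{2\sigma/\lambda}$. By (6), $|\lambda\hat f|\le\xi$ everywhere. Fitted values within a cell differ by at most $\|\hat f\|_\psi\sqrt{2\tau}<\sigma/(2J)$.

Suppose that a flagged point $i$ in cell $k$ has a nonpositive residual. Its score exceeds every unflagged score in the cell by at least $\sigma/(2J)$. All unflagged points in the cell therefore have negative residuals, and their dual variables equal $-\alpha$. By (4),
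$$
\lambda\hat f(z_i)\le\frac{(1-\alpha)n_1-\alpha n_0}{n+1}+\tau+2\xi\le-2\xi .
$$
This contradicts $|\lambda\hat f|\le\xi$. ∎

**Lemma B.2.** *If (A) and (B) can be arranged for every large $J$, then conclusions 1–3 of Proposition 3.1 hold.*

*Proof.* Choose $e_n\to0$ such that the error in (A) exceeds $e_n$ with probability $o(1)$, uniformly in $\omega$. Averaged over $\omega$, the probability that $\theta+\omega$ is within $e_n$ of an integer is at most $2e_n$. Fix an $\omega$ achieving this bound and put $c_0=\lfloor\theta+\omega\rfloor\bmod T$. Given $\mathcal O$, with high probability,
$$
c=c_0+\sum_{i>n}t_i\pmod T. \tag{7}
$$

We first show that $c_0$ is asymptotically uniform. Let $\chi$ be a nontrivial character of $\mathbb Z_T$ and let $\varphi=\mathbb E\chi(t)$ for a uniform tick $t$. Since $\chi(1)\ne\chi(2)$, we have $|\varphi|<1$. The test points are independent of $c_0$, so (7) gives
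$$
\mathbb E[\chi(c)\mid\mathcal O]=\varphi^m\,\mathbb E\chi(c_0)+o(1).
$$
Now condition instead on $\mathcal O$ and the unordered sample. This fixes $c$. The test points are then drawn without replacement from the ordinary points, whose empirical tick distribution tends to uniform. Solving (7) for $c_0$ gives
$$
\mathbb E\chi(c_0)=\bar\varphi^{\,m}\,\mathbb E[\chi(c)\mid\mathcal O]+o(1).
$$
Hence $(1-|\varphi|^{2m})\mathbb E\chi(c_0)\to0$, which proves conclusion 1.

Let $\mathcal F$ be the event that $\mathcal O$ holds, $j_{n+1}\ge2$, and point $n+1$ is flagged in state $c_0+\sum_{i>n}t_i$. By (5), (7) and Lemma B.1, the probability that $\mathcal F$ occurs without a miss is $o(1)$, uniformly over tuning rules. Given the calibration points and their latent variables, a miss has probability $\alpha_{\mathcal D}$, and $\mathcal F$ has probability at least $\bar\beta(c_0)-3/J-m\xi$. Therefore
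$$
\mathbb E(\bar\beta(c_0)-\alpha_{\mathcal D})_+\le3/J+m\xi+o(1).
$$
Conclusion 2 follows by taking $J$ large.

Finally, (3) and the asymptotic uniformity of $c_0$ give $\mathbb E\bar\beta(c_0)\to\alpha$. For fixed hyperparameters, (2) then yields
$$
\mathbb E|\bar\beta(c_0)-\alpha_{\mathcal D}|=2\,\mathbb E(\bar\beta(c_0)-\alpha_{\mathcal D})_++o(1),
$$
which proves conclusion 3. ∎

### B.2 Proof of Proposition 3.1 for PCA

**Construction.** There are two kinds of auxiliary points. A point is a *rung* with probability $N^{-1/5}$, a *sink* with probability $N^{-1/10}$, and ordinary otherwise. The sinks will absorb the centering constraint and components $2,\dots,K$. Each point also has an independent uniform *label* in $[M]$, where $M=\lceil N^{5/2}\rceil$.

Set $t_i=0$ for auxiliary points, and define
$$
G=\lceil N^{1/5}\rceil,\qquad Q=\Big\lfloor\tfrac12N^{4/5}+G\,\mathbb E\sum_{i\le N}t_i\Big\rfloor+\tfrac12,\qquad Z=Q-G\sum_{i\le N}t_i .
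$$
Note that $Z\in\mathbb Z+\frac12$. To a rung with label $a$ we assign
$$
L(a)=\frac{N^{4/5}}{G}\cdot\frac aM,\qquad c(a)=\lfloor L(a)+\omega\rfloor\bmod T .
$$

An *atom* specifies a kind, a label and, for an ordinary point, a mark. There are $p=(T_0J^2+2)M$ atoms, and $p\le n^3$ for large $n$. For parameters $R,A>1$ chosen below, define a symmetric matrix indexed by the atoms:
$$
H=-\operatorname{diag}(d)+\frac{gg^\top}{Q}+A^{1/4}E .
$$
The vectors $d$ and $g$ have the following entries.

| Atom | $d$ | $g$ |
|---|---|---|
| rung with label $a$ | $R^{2a}$ | $R^a$ |
| ordinary with tick $t$ | $At$ | $\sqrt{AG}\,t$ |
| sink | $0$ | $0$ |

The entry of the symmetric matrix $E$ between an ordinary atom with mark $(t,r,j)$ and the rung with label $a$ is $t\,\kappa_{c(a)}(t,r,j)$. All other entries of $E$ vanish.

Choose $\Gamma>0$ with $\exp(-\gamma\Gamma^2/4)\le\tau$ throughout $\Theta$. The covariate of a point is the column, indexed by its atom, of
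$$
\Gamma A^{3/4}\Big(I+\frac{H}{2\|H\|_{\rm op}}\Big)^{1/2}.
$$

Let $n_{\rm r}$ and $n_{\rm s}$ count the rungs and sinks in the sample. Call the sample *good* if its labels are distinct and
$$
0.9\le\frac{n_{\rm r}}{N^{4/5}}\le1.1,\qquad n_{\rm s}\ge\tfrac12N^{9/10},\qquad\tfrac14\le\frac{Z}{N^{4/5}}\le\tfrac34 .
$$
Since $N^2/M\to0$ and $Z$ has standard deviation $O(N^{7/10})$, the sample is good with high probability. For a good sample, let $a^*$ be the $\lceil Z\rceil$-th largest rung label and put $L=L(a^*)$. Otherwise put $L=0$.

**Step 1: property (A).** Let $Z_0=Q-G\sum_{i\le n}t_i$. Let $\theta$ be the value of $L(\cdot)$ at the $\lceil Z_0\rceil$-th largest rung label in the calibration set, or zero if there is no such label.

On $\mathcal O$, all rungs are calibration points, and the ranks defining $L$ and $\theta$ differ by $k=G\sum_{i>n}t_i$. Condition on all kinds and marks. The rung labels divided by $M$ can be coupled to independent uniforms on $[0,1]$ with error at most $1/M$. A gap spanning $k$ uniform order statistics has mean $k/(n_{\rm r}+1)$ and standard deviation at most $\sqrt k/(n_{\rm r}+1)$. Multiplying by $N^{4/5}/G$ and using $n_{\rm r}/N^{4/5}\to1$ proves (A).

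For the remaining steps, fix a large $N$ and a good sample. There are finitely many good samples of atoms, so $R$ and then $A$ can be chosen large enough for all of them.

**Step 2: a rank-one problem.** For vectors $h$ indexed by the sampled rung labels, consider the quadratic form
$$
F(h)=-\sum_aR^{2a}h_a^2+\frac1Z\Big(\sum_aR^ah_a\Big)^2 .
$$
By interlacing, all its eigenvalues except possibly the largest are negative. A positive number $\Lambda$ is an eigenvalue exactly when it solves the secular equation (Golub, 1973)
$$
\sum_a\frac1{1+\Lambda R^{-2a}}=Z .
$$
The left side decreases from $n_{\rm r}>Z$ to zero, so there is exactly one positive eigenvalue $\Lambda^*$.

Put $\Lambda=xR^{2a^*}$. As $R\to\infty$, the left side tends to $Z-\frac12+\frac1{1+x}$. Hence $\Lambda^*/R^{2a^*}\to1$. The unit eigenvector $h^*$ has entries proportional to $R^a/(\Lambda^*+R^{2a})$, so it tends to the coordinate vector $e_{a^*}$. Fix $R$ such that
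$$
\|h^*-e_{a^*}\|_1\le1/N .
$$

**Step 3: the leading eigenvectors.** Let $H_N$ be the principal submatrix of $H$ on the sampled atoms. Let $\mathcal V=\mathbb R^N$ for uncentered PCA, and $\mathcal V=\mathbf 1^\perp$ for centered PCA. Up to an additive constant, each vector of principal component scores equals
$$
\Gamma A^{3/4}\Big(1+\frac{\Lambda}{2\|H\|_{\rm op}}\Big)^{1/2}u, \tag{8}
$$
where $u$ is the corresponding unit eigenvector of $H_N$ compressed to $\mathcal V$, and $\Lambda$ is its eigenvalue.

For any $u\in\mathbb R^N$, write $h$ for its rung entries and $y/\sqrt A$ for its ordinary entries. Write $\kappa_{ia}$ for the cell of ordinary point $i$ in state $c(a)$. Then $u^\top H_Nu$ equals
$$
F_A(h,y)=-\sum_aR^{2a}h_a^2-\sum_it_iy_i^2+\frac1Q\Big(\sum_aR^ah_a+\sqrt G\sum_it_iy_i\Big)^2+\frac2{A^{1/4}}\sum_{i,a}t_i\kappa_{ia}y_ih_a .
$$
Let $F_\infty$ be the same form without its last term. Cauchy–Schwarz gives
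$$
F_\infty(0,y)\le-\frac ZQ\sum_it_iy_i^2 .
$$
For fixed $h$, the maximum over $y$ is attained at $y_i=\sqrt G\sum_aR^ah_a/Z$, and substitution gives $\max_yF_\infty(h,y)=F(h)$.

Thus $F$ is the Schur complement of a negative definite block of $F_\infty$. It follows that $F_\infty$ has one positive eigenvalue and that all its other eigenvalues are negative. The same holds for $F_A$ when $A$ is large.

The vectors of $\mathcal V$ supported on the sinks lie in the kernel of $H_N$ and form a space of dimension at least $n_{\rm s}-1\ge K$. Its orthogonal complement in $\mathcal V$ is parametrized bijectively by $(h,y)$. Indeed, the sink entries there are zero in the uncentered case. In the centered case, they share the value that makes the entries of $u$ sum to zero.

Consequently the top eigenvalue $\Lambda_A$ is positive and simple, and components $2,\dots,K$ are supported on the sinks. Only the first component distinguishes ordinary points.

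To locate this component, use the trial vector given by $h^*$ and its maximizing $y$. Since $|\sum_ah_a^*|\le2$, its squared norm has limit at most $1+4/n_{\rm s}$ as $A\to\infty$. Hence
$$
\liminf_{A\to\infty}\Lambda_A\ge\frac{\Lambda^*}{1+4/n_{\rm s}} .
$$
For $\|h\|\le1$ we have $F_A(h,y)\le C_1-C_2\|y\|^2$, with positive constants independent of $A$. So $\Lambda_A$ and the $y$-part of the top unit eigenvector stay bounded. Every limit point $h$ of its rung part therefore satisfies
$$
\Lambda^*\langle h,h^*\rangle^2\ge F(h)\ge\frac{\Lambda^*}{1+4/n_{\rm s}} .
$$
After a choice of sign, this gives $\|h-h^*\|^2\le8/n_{\rm s}$. For all large $A$, the rung part of the top eigenvector thus obeys
$$
\|h-e_{a^*}\|_1\le3\sqrt{n_{\rm r}/n_{\rm s}}+1/N=O(N^{-1/20}). \tag{9}
$$

**Step 4: property (B).** The top eigenvector satisfies $H_Nu=\Lambda_Au+\mu\mathbf 1$, where $\mu=0$ in the uncentered case. Any sink row gives $|\mu|\le\Lambda_A$. Dividing the row of an ordinary point $i$ by $A^{1/4}t_i$ gives
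$$
A^{3/4}u_i=\frac{A^{1/4}\sqrt G\;g^\top u}{Q}+\sum_a\kappa_{ia}h_a-\frac{\Lambda_Au_i+\mu}{A^{1/4}t_i},
$$
where $g$ is restricted to the sample.

The first term does not depend on $i$. By (9), the second equals $\kappa_{ia^*}+O(N^{-1/20})$. The third is at most $1/N$ in absolute value once $A$ is large. The square root in (8) lies in $[1,2]$, and $c(a^*)=c$. Hence ordinary points in the same cell are at distance $o(1)$, while those in different cells are at distance at least $\Gamma/2$. This proves (B). ∎

### B.3 Proof of Proposition 3.1 for pLSI

**Construction.** Name the $K=T+3$ vertices of the simplex $e_0,e_1,e_2$ and $f_c$, $c\in\mathbb Z_T$. Let $\delta\in(0,1/(10T_0))$ be a constant chosen at the end. Put
$$
\bar e=\tfrac12(e_1+e_2),\qquad v=e_1-e_2,\qquad\bar w=\tfrac25e_0+\tfrac35\bar e,
$$
$$
\tilde t=t-\tfrac12(T_0+1),\qquad w_t=\bar w+\delta\tilde tv,\qquad a_b(s)=e_0+(b+s^2)(\bar e-e_0)+sv .
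$$
Let $b_N=2N^{-2/5}$ and $\eta=\xi/(2K)$. The topic proportions $W$ are drawn as follows.

- *Anchors.* Each of $e_1$, $e_2$ and the $f_c$ has probability $\eta$.
- *Rungs.* With probability $N^{-1/5}$, draw $s$ uniformly from $N^{-11/10}\mathbb Z\cap[-N^{-2/5},N^{-2/5}]$ and set
$$
W=a_{b_N}(s)+N^{-3}(f_{c(s)}-e_0),\qquad c(s)=\lfloor Ns/B+\omega\rfloor\bmod T .
$$
The constant $B\ne0$ is defined in (11).
- *Ordinary points.* Otherwise draw a uniform mark $(t,r,j)$ and set
$$
W=w_t+\tfrac25N^{-3}\sum_{c'\in\mathbb Z_T}\big(1+\delta^{\,\kappa_{c'}(t,r,j)+1}\big)(f_{c'}-e_0).
$$

For large $N$, these vectors lie in the simplex, and anchors and rungs together have probability at most $\xi$. There are $O(N^{7/10})$ grid values $s$, each with expected count of order $N^{1/10}$. So every grid value and every anchor occurs with high probability.

Let $W_i^\circ$ be $W_i$ without its $N^{-3}$ terms, and let $\Sigma^\circ=N^{-1}\sum_iW_i^\circ W_i^{\circ\top}$. This matrix depends on neither $\omega$ nor $B$. It converges in probability to
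$$
\Sigma_\infty=q\,\bar w\bar w^\top+2\eta\,\bar e\bar e^\top+\eta'vv^\top+\eta\sum_cf_cf_c^\top, \tag{10}
$$
where $q=1-(K-1)\eta$ and $\eta'=\eta/2+q\delta^2\operatorname{Var}(t)$. The vectors $\bar w,\bar e,v$ and the $f_c$ form a basis, so $\Sigma_\infty$ is nonsingular.

**Step 1: removing the sampling noise.** Documents have at least $n^7$ words, so Hoeffding's inequality gives $\max_i\|X_i-\zeta^\top W_i\|=o_{\mathbb P}(N^{-3})$.

Let $\hat V$ hold the top $K$ right singular vectors of the data. The second-moment matrix of the $X_i$ tends to $\zeta^\top\Sigma_\infty\zeta$, so $\hat V\hat V^\top$ tends to the projection onto the row space of $\zeta$. Thus $(\zeta\hat V)^{-1}$ is bounded with high probability. The vectors defined by $\tilde W_i^\top=X_i^\top\hat V(\zeta\hat V)^{-1}$ therefore satisfy
$$
\max_i\|\tilde W_i-W_i\|=o_{\mathbb P}(N^{-3}).
$$

The matrix of left singular vectors has orthonormal columns and the same column space as the matrix with rows $\tilde W_i^\top$. The vertex search is therefore the same as successive projections on the $\tilde W_i$, in the inner product given by
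$$
\Big(N^{-1}\sum_i\tilde W_i\tilde W_i^\top\Big)^{-1}=(\Sigma^\circ)^{-1}+O_{\mathbb P}(N^{-3}).
$$
Moreover, $\hat\pi(X_i)$ is the coordinate vector of $\tilde W_i$ in the selected basis.

**Step 2: the selected vertices.** In the inner product given by $\Sigma_\infty^{-1}$, the basis in (10) is orthogonal. The squared norms of $\bar w,\bar e,v,f_c$ are $1/q$, $1/(2\eta)$, $1/\eta'$ and $1/\eta$, and $1/\eta'\le2/\eta$.

The vector $e_0=(5\bar w-3\bar e)/2$ has squared norm $25/(4q)+9/(8\eta)$. Each anchor has squared norm at most $1/\eta$, and each $w_t$ has squared norm at most $1/q+1/\eta$. All rungs tend to $e_0$, so with high probability the first selection is a rung. Call its parameter $\hat s$ and put $L=N\hat s/B$. Put $L=0$ if this is undefined.

At any later step, consider distances to the span of the points already selected. The remaining anchors have distances bounded away from zero, and the rungs have distance $o(1)$. Up to $o(1)$, an ordinary point is $2/5$ of the selected rung plus a nonnegative combination of $e_1,e_2$ with total weight $3/5$. Its distance is thus at most $3/5$ of the largest anchor distance, plus $o(1)$. By induction, the later steps select the $K-1$ anchors.

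Up to order, the selected basis is within $O(N^{-2/5})$ of the standard basis. This proves the consistency claim in Theorem 2.3.

**Step 3: property (A).** Define $\phi(s;\Sigma,b)=a_b(s)^\top\Sigma^{-1}a_b(s)$. By (10),
$$
\phi(s;\Sigma_\infty,0)=\frac{25(1-s^2)^2}{4q}+\frac{(3-5s^2)^2}{8\eta}+\frac{s^2}{\eta'} .
$$
At $s=0$ its first derivative vanishes, and its second derivative is
$$
\phi_2=-\frac{25}q-\frac{15}{2\eta}+\frac2{\eta'}<0 .
$$
For $(\Sigma,b)$ near $(\Sigma_\infty,0)$, the function $\phi$ is therefore uniformly strongly concave on a fixed interval around zero. By the implicit function theorem, its maximizer $s^*(\Sigma,b)$ on that interval is smooth.

The matrix $\mathbb E\Sigma^\circ$ is invariant under exchanging $e_1$ and $e_2$. This makes $\phi(\cdot\,;\mathbb E\Sigma^\circ,b_N)$ even, so $s^*(\mathbb E\Sigma^\circ,b_N)=0$. Hence $s^*(\Sigma^\circ,b_N)=O_{\mathbb P}(N^{-1/2})$, which lies within the range of the grid with high probability.

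By Step 1, the squared norm of a rung with parameter $s$ is $\phi(s;\Sigma^\circ,b_N)+O_{\mathbb P}(N^{-3})$, uniformly over the rungs. The grid value nearest to $s^*$ brings $\phi$ within $O(N^{-11/5})$ of its maximum. Strong concavity now gives
$$
\hat s=s^*(\Sigma^\circ,b_N)+O_{\mathbb P}(N^{-11/10}).
$$

It remains to compute the effect of a test point. We have $\partial_s\phi(0;\Sigma,0)=2v^\top\Sigma^{-1}e_0$. At $\Sigma_\infty$, the derivative of this expression in the direction $w_tw_t^\top$ is
$$
-2\,(v^\top\Sigma_\infty^{-1}w_t)(w_t^\top\Sigma_\infty^{-1}e_0)=-\frac{5\delta\tilde t}{q\eta'} .
$$
The derivative of $s^*$ in that direction is therefore $B\tilde t$, where
$$
B=\frac{5\delta}{q\eta'\phi_2}. \tag{11}
$$

Let $\Sigma^\circ_{\rm cal}=N^{-1}\sum_{i\le n}W_i^\circ W_i^{\circ\top}$. On $\mathcal O$ we have $\Sigma^\circ=\Sigma_{\rm cal}^\circ+N^{-1}\sum_{i>n}w_{t_i}w_{t_i}^\top$. The mean value theorem gives
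$$
N\hat s=Ns^*(\Sigma^\circ_{\rm cal},b_N)+B\sum_{i>n}\tilde t_i+o_{\mathbb P}(1).
$$
This is (A), with $\theta=Ns^*(\Sigma^\circ_{\rm cal},b_N)/B-m(T_0+1)/2$, set to zero where undefined.

**Step 4: property (B).** The state is $c=c(\hat s)$. Expand an ordinary point with mark $(t,r,j)$ in the selected basis. Its coefficient on the rung is $2/5+o(1)$, and its coefficients on $e_1,e_2$ are $3/10\pm\delta\tilde t+o(1)$.

The selected rung has coordinate $N^{-3}$ on $f_c$ and zero on the other $f_{c'}$. The coefficient on $f_{c'}$ is therefore
$$
\tfrac25N^{-3}\Big(1+\delta^{\,\kappa_{c'}(t,r,j)+1}-\mathbf 1\{c'=c\}+o(1)\Big).
$$
By Step 1, these errors are uniform over the ordinary points with high probability.

All coefficients are positive, and the one on the rung is the largest. So $\Phi_i$ is the same for all ordinary points. Taking logarithms,
$$
\log\hat\pi(X_i)=(\text{a common vector})+\kappa_c(t_i,r_i,j_i)\,(\log\delta)\,f_c+O(\delta)+o(1),
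$$
where the constant in $O(\delta)$ depends only on $K$ and $T_0$.

Centering is an orthogonal projection that leaves $f_c$ with norm $\sqrt{1-1/K}\ge1/2$. Thus points in the same cell are at distance $O(\delta)+o(1)$. Points in different cells are at distance at least $\frac12\log(1/\delta)-O(\delta)-o(1)$. A small enough $\delta$ gives (B). None of the estimates depends on $\omega$. ∎

### B.4 Proofs of the Lower Bounds in Section 2

*Proof of Theorems 2.2 and 2.3.* Let $m=1$ and $T_0=T$. Given numbers $\beta_c\in[0,1]$, $c\in\mathbb Z_T$, with average $\alpha$, set $\beta(c,t)=\beta_{c-t}$. Then (3) holds and $\bar\beta(c)=\beta_c$. By Proposition 3.1, the uniform law on these numbers is attainable for both embeddings. This proves Theorem 2.3.

For a general law $\nu$ with mean $\alpha$, let $\beta_c$ be the average of its quantile function over $[c/T,(c+1)/T]$. The resulting uniform law has mean $\alpha$ and is within $1/T$ of $\nu$. For PCA we may take $T$ arbitrarily large, so $\nu$ is attainable. Conversely, (2) forces every attainable law to have mean $\alpha$. ∎

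*Proof of Corollary 2.4.* The upper bound in (a) is Markov's inequality. For the lower bound, apply Theorem 2.2 to the law with mass $\alpha/x'$ at $x'\in(x,1]$ and the remaining mass at zero. Then let $x'\downarrow x$.

For (b), take $\beta_c=1$ for $\lfloor\alpha T\rfloor$ states, and choose the other values to make the average $\alpha$. For PCA, take $T>2/\varepsilon$. For pLSI, $\alpha T$ is an integer by assumption. In both cases,
$$
\mathbb P(\alpha_{\mathcal D}\ge1-\varepsilon)\ge\mathbb P(\beta_{c_0}=1)-\varepsilon^{-1}\,\mathbb E(\beta_{c_0}-\alpha_{\mathcal D})_+ .
$$
Now apply conclusions 1 and 2 of Proposition 3.1 with a sufficiently small tolerance. ∎

*Proof of Theorem 2.5(b).* Take $T_0=2$, $T=\lceil4\sqrt m\rceil$ and $a=\min(\alpha,1-\alpha)$. The table
$$
\beta(c,t)=\alpha+a(2t-3)\sin(2\pi c/T)
$$
satisfies (3). With $\vartheta=2\pi/T$, a uniform tick has
$$
\mathbb Ee^{\mathrm i\vartheta t}=e^{3\mathrm i\vartheta/2}\cos(\vartheta/2),\qquad\mathbb E(2t-3)e^{\mathrm i\vartheta t}=\mathrm i\,e^{3\mathrm i\vartheta/2}\sin(\vartheta/2).
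$$
Therefore
$$
\bar\beta(c)-\alpha=a\,\sin(\pi/T)\,\cos^{m-1}(\pi/T)\,\cos\big(\vartheta(c+3m/2)\big).
$$
We have $\sin(\pi/T)\ge2/T\ge2/(5\sqrt m)$ and $\cos^{m-1}(\pi/T)\ge1-\pi^2/32>2/3$. Averaged over $c$, the absolute value of the last cosine is at least the average of its square, which is $1/2$. So $|\bar\beta(c)-\alpha|$ has average at least $2a/(15\sqrt m)$. Since $2/15>1/8$, Proposition 3.1 finishes the proof. ∎

### B.5 Proof of Theorem 2.5(a)

For a nonempty index set $\mathcal A$, let $(f_{\mathcal A},b_{\mathcal A})$ be a symmetrically chosen solution of (1) at the true scores, with the sum taken over $\mathcal A$. We keep the embedded points and the factor $1/(n+1)$ unchanged. The following lemma adapts the stability bound of Bousquet and Elisseeff (2002) to an unpenalized intercept.

**Lemma B.3.** *For $j\notin\mathcal A$, we have $\|f_{\mathcal A\cup\{j\}}-f_{\mathcal A}\|_\psi\le2/(\lambda(n+1))$.*

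*Proof.* Let $f$ and $b$ be the changes in the kernel part and in the intercept. Let $d_i$ be the change in the dual variable of $i\in\mathcal A$, and let $\upsilon_j$ be the new dual variable. By the KKT conditions,
$$
\lambda(n+1)f=\sum_{i\in\mathcal A}d_i\psi(\cdot,z_i)+\upsilon_j\psi(\cdot,z_j),\qquad\sum_{i\in\mathcal A}d_i+\upsilon_j=0,\qquad d_i\,(f(z_i)+b)\le0 .
$$
If $|b|\le\|f\|_\psi$, these relations give $\lambda(n+1)\|f\|_\psi^2\le\upsilon_j(f(z_j)+b)\le2\|f\|_\psi$.

Otherwise every $f(z_i)+b$ has the sign of $b$. The $d_i$ then share a sign, so $\sum_i|d_i|=|\upsilon_j|\le1$. The first relation gives $\lambda(n+1)\|f\|_\psi\le2$. ∎

The pairs $(z_i,S_i)$, $i\le n+k$, are exchangeable. By Lemma B.3, both $f_{[n+1]}$ and $f_{[n+k]}$ are within $\Delta=2k/(\lambda(n+1))$ of $f_{[n]}$ in supremum norm. Let $I_i$ indicate that point $i$ has a positive residual under the fit on $[n+k]$. We first show that $I_{n+1}$ rarely differs from the miss indicator.

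Put $R_i=S_i-f_{[n]}(z_i)$. Let $R_{(j)}$ be the order statistics of $R_1,\dots,R_n$, extended by $-\infty$ for $j<1$ and by $+\infty$ for $j>n$. Set
$$
j_-=n-\lfloor\alpha(n+k)\rfloor,\qquad j_+=\lfloor(1-\alpha)(n+k)\rfloor+1,
$$
so that $0<j_+-j_-\le k+1$.

In any fit, at most a fraction $\alpha$ of the residuals are positive and at most a fraction $1-\alpha$ are negative. Hence both $b_{[n+1]}$ and $b_{[n+k]}$ lie in $[R_{(j_-)}-\Delta,\ R_{(j_+)}+\Delta]$. By (5), the two indicators agree almost surely unless
$$
R_{n+1}\in[R_{(j_-)}-2\Delta,\ R_{(j_+)}+2\Delta].
$$
There are two ways for this to happen.

- The value $R_{n+1}$ is within $2\Delta$ of $R_{(j_-)}$ or $R_{(j_+)}$. Given all covariates and the calibration scores, this has probability at most $8\rho\Delta$.
- It lies strictly between $R_{(j_-)}+2\Delta$ and $R_{(j_+)}-2\Delta$. Then, among the values $S_i-f_{[n+k]}(z_i)$ with $i\le n+k$, at least $j_-$ are strictly below that of point $n+1$, and at least $n+1-j_+$ are strictly above it. At most $2k$ indices can have this property. By exchangeability, its probability is at most $2k/(n+k)$.

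The two indicators therefore differ with probability at most $e=(2+16\rho/\lambda)k/n$.

Let $\bar I$ be the average of $I_1,\dots,I_{n+k}$, and let $\bar I_{\rm test}$ be the average of the last $k$ of them. We have $\bar I\le\alpha$, while (2) gives $\mathbb E\bar I\ge\alpha-e$. Given $\bar I$, the count $k\bar I_{\rm test}$ is hypergeometric, so $\mathbb E|\bar I_{\rm test}-\bar I|\le\sqrt{\alpha/k}$. Symmetry among the test points gives $\mathbb E[I_{n+1}\mid\mathcal D]=\mathbb E[\bar I_{\rm test}\mid\mathcal D]$. Combining these facts,
$$
\mathbb E|\alpha_{\mathcal D}-\alpha|\le e+\mathbb E|\bar I_{\rm test}-\bar I|+\mathbb E(\alpha-\bar I)\le\sqrt{\alpha/k}+2e .
$$

For a fixed embedding, $\alpha_{\mathcal D}$ does not depend on $m$, so every $k$ is allowed. ∎
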